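# Exact Boundedness Tests for Minimum-Norm CBF-Safe Controllers with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm controller of a control barrier function (CBF) can blow up near boundary states where the CBF inequality is active and unaffected by the input. The known first-order test leaves a gap, and it cannot certify boundedness when the state dimension exceeds the input dimension by two or more. For $C^2$ constraint data, we give a necessary and sufficient condition for boundedness near such a state. The condition uses a residual that measures the degeneracy of the constraint. Suppose the residual vanishes to order at most $N\ge2$ and the data are $C^N$. Then Taylor polynomials of degree $N-1$ decide boundedness, and those of degree $N$ determine the limit superior of the controller norm. Neither degree can be lowered. In any smooth $p$-parameter family, almost every polynomial perturbation of the input matrix of degree at most $p+1$ gives order at most $\max\{2,2p\}$ at all such states, for every admissible drift.

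## I. Introduction

A control barrier function turns a state constraint into one affine inequality on the input. Its smallest solution defines the minimum-norm safe controller, whose size is the actuation that the certificate demands. In underactuated systems, the coefficient of the input often vanishes somewhere on the boundary of the safe set. If the inequality is also active there, the controller is a quotient of two vanishing quantities. This work determines when that quotient stays bounded, how large it gets, and how many derivatives are needed to find out.

*Literature Review:* CBFs are surveyed in [2], and the minimum-norm controller is locally Lipschitz under uniform relative degree one [3]. The closest work is that of Alyaseen, Atanasov, and Cortés [1]. They locate the possible discontinuities and give two linear conditions, one sufficient for unboundedness and one sufficient for boundedness along rays. For general optimization-based controllers, [4] proves local boundedness assuming that feasible inputs can be chosen locally in a compact set. In our setting, that assumption is the property to be decided. The work [5] avoids singular states by using several CBFs, and [6] measures safety by the input authority needed on the boundary.

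The quantity studied here is also the least exact penalty parameter of an auxiliary optimization problem, so its finiteness is a calmness property [7]. Our second-order computation follows the classical pattern of Ioffe [8]. Avakov, Arutyunov, and Izmailov [9] showed that a first-order condition can ensure exactness for 2-regular equality constraints. This is the closest precedent we know for the boundedness statement in our case $N=2$. Our notion of order is modeled on Kuo's inequality [10], which determines a zero set topologically from finitely many derivatives. The principle that such determinacy holds in general is due to Thom [11] and Tougeron [12].

*Statement of Contributions:* We assume $C^2$ constraint data, one derivative more than [1]. Our first contribution is a necessary and sufficient condition for boundedness in a full neighborhood of a singular state, with no constraint qualification. At states of finite order, and with enough smoothness, we reduce this condition and the exact peak effort to finitely many Taylor coefficients, with optimal degrees. At states of order at most two, which include all those certified as bounded in [1], we show that the unboundedness condition of [1] is also necessary, and we give a formula for the peak effort. Our second contribution bounds the order in generic families of input matrices. For a generic input matrix, the controller is bounded near every singular boundary state for every admissible drift. In a generic one-parameter family, the linear test of [1] for unboundedness is exact.

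*Notation:* Norms are Euclidean, gradients are row vectors, $DF$ is the Jacobian of $F$, and $e_i$ is the $i$th coordinate vector. For a matrix $A$, let $\sigma(A)=\min_{\|\mu\|=1}\|\mu^TA\|$. We set $\inf\emptyset=\operatorname{dist}(0,\emptyset)=\infty$. Given a base point $\bar x$, we write $r=r(x)=\|x-\bar x\|$.

## II. Problem Statement

Consider the system
$$\dot x=f(x)+G(x)u,\qquad u\in\mathbb R^m,$$
on an open subset of $\mathbb R^n$. Let $\mathcal C=\{h\ge0\}$, where $\nabla h\neq0$ whenever $h=0$. Given an extended class-$\kappa$ function $\alpha$, define
$$a=\nabla h\,f+\alpha(h),\qquad b=(\nabla h\,G)^T .$$

**Definition II.1 (Control Barrier Function [2]).** The function $h$ is a CBF on $\mathcal C$ if, for each $x\in\mathcal C$, some $u$ satisfies $a(x)+b(x)^Tu\ge0$. Equivalently,
$$x\in\mathcal C,\ b(x)=0\quad\Longrightarrow\quad a(x)\ge0. \tag{1}$$

Throughout, $h$ is a CBF on $\mathcal C$, and $h,a,b$ are $C^2$ near $\mathcal C$. This smoothness holds, for example, if $h\in C^3$ and $f,G,\alpha\in C^2$. Compactness of $\mathcal C$ is assumed only where stated.

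Let $u^*(x)$ be the solution of least norm, and let $\mathcal D_-=\{x\in\mathcal C: a(x)<0\}$. Then
$$\|u^*\|=-a/\|b\|\ \text{ on }\mathcal D_-,\qquad u^*=0\ \text{ on }\mathcal C\setminus\mathcal D_- . \tag{2}$$
The controller is continuous wherever $(a,b)\ne0$. By enlarging $\alpha$, one can remove the common zeros of $a$ and $b$ from the interior of $\mathcal C$ [1, Lemma IV.2]. We therefore fix a point $\bar x$ in
$$\mathcal Z=\{x\in\partial\mathcal C: a(x)=0,\ b(x)=0\}.$$
The *peak effort* at $\bar x$ is
$$L=\limsup_{x\to\bar x,\ x\in\mathcal C}\|u^*(x)\|=\inf\{M\ge0: a+M\|b\|\ge0\text{ on }\mathcal C\text{ near }\bar x\}.$$
Thus $u^*$ is bounded near $\bar x$ exactly when $L<\infty$, and it is continuous at $\bar x$ exactly when $L=0$.

**Problem 1.** Find necessary and sufficient conditions for $L<\infty$. Determine when this property, and the value of $L$, can be read from finitely many derivatives at $\bar x$. •

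The results also cover safety filters with a sufficiently smooth nominal input $u_{\rm nom}$, after replacing $f$ by $f+Gu_{\rm nom}$.

## III. Boundedness of the Min-Norm Safe Controller: Limitations of the State of the Art

Define the cone
$$\mathcal K=\{v: \nabla h(\bar x)v\ge0,\ \nabla a(\bar x)v\le0,\ Db(\bar x)v=0\}.$$
In this notation, [1, Theorem V.1] has two parts. If
$$\nabla a(\bar x)v<0\quad\text{for some }v\in\mathcal K, \tag{3}$$
then $u^*$ blows up in the direction $v$. If $\mathcal K=\{0\}$, then $u^*$ is bounded along every admissible direction.

**Remark III.1 (The boundedness condition requires $n\le m+1$).** If $n\ge m+2$, some $v\neq0$ is annihilated by both $\nabla h(\bar x)$ and $Db(\bar x)$. One of $\pm v$ then lies in $\mathcal K$. •

Neither condition applies in the next two examples.

**Example III.2 (Multidimensional Double Integrator).** Let $x=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$ with $d\ge2$, and let $\dot\xi=\zeta$, $\dot\zeta=u$. Take $h=1-\|x\|^2$ and $\alpha(s)=s$. Then $a=h-2\xi^T\zeta$ and $b=-2\zeta$. At every $\bar x=(\bar\xi,0)\in\mathcal Z$, we have $\mathcal K=\{(v,0):\bar\xi^Tv=0\}$, and $\nabla a(\bar x)$ vanishes on this cone. •

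For $h=x_1$, any pair $(a,b)$ satisfying (1) is realized by $\alpha(s)=s$, $f=(a-x_1)e_1$, and $G=e_1b^T$. We use this to specify examples.

**Example III.3 (Rays Can Miss the Blow-Up).** Let $h=x_1$, $a=x_1-2x_2^2$, $b=(x_1-x_2^2,\ x_2^4)$, and $\bar x=0$. Along a ray with $x_1>0$, the controller vanishes near $0$. On the line $x_1=0$, its norm is at most $2$. On the parabola $x_1=x_2^2$, however, $\|u^*\|=x_2^{-2}$. •

## IV. Degeneracy of the CBF Constraint

The denominator in (2) vanishes on all of $\{b=0\}$. We introduce a larger quantity that vanishes only where this equation is degenerate relative to $\mathcal C$.

**Definition IV.1 (Residual and Order).** For $x\in\mathcal C$ near $\bar x$, let
$$\Delta(x)=\|b(x)\|+\min_{\lambda\in\mathbb R,\ \|\mu\|=1}\Big(|\lambda|\,h(x)+\|\lambda\nabla h(x)+\mu^TDb(x)\|^2\Big).$$
For an integer $N\ge2$, the point $\bar x$ has *order at most $N$* if, for some $c>0$,
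$$\Delta\ge c\,r^N \tag{4}$$
on $\mathcal D_-$ near $\bar x$. It has *uniform order at most $N$* if (4) holds on $\mathcal C$ near $\bar x$.

Since $\nabla h(\bar x)\ne0$, the minimum is attained, and the minimizing $\lambda$ and $\Delta$ itself are bounded near $\bar x$. A $C^2$ change of coordinates alters $\Delta$ and $r$ only by bounded factors. The uniform order does not involve $f$ or $\alpha$.

**Lemma IV.2 (Points of Order at Most Two).**

1. If $\mathcal K=\{0\}$, then $\bar x$ has order at most $2$.
2. If $\nabla h(\bar x)$ and the rows of $Db(\bar x)$ are linearly independent, then $\Delta$ is bounded away from zero near $\bar x$. This independence holds whenever $Db(\bar x)G(\bar x)$ is invertible.
3. If $Db(\bar x)$ has rank $m$ and $\bar x$ is a nondegenerate critical point of $h|_{\{b=0\}}$, then $\bar x$ has uniform order at most $2$.

*Proof.* 1) If a sequence in $\mathcal D_-$ tends to $\bar x$ with $\|b\|=o(r)$, any limit of $(x-\bar x)/r$ is a unit vector in $\mathcal K$. Hence $\Delta\ge\|b\|\ge cr$ on $\mathcal D_-$ near $\bar x$.

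2) The first claim follows from continuity of $\sigma(D(h,b))$. For the second, multiply $\lambda\nabla h(\bar x)+\mu^TDb(\bar x)=0$ by $G(\bar x)$. Since $\nabla h(\bar x)G(\bar x)=0$, this gives $\mu=0$, and then $\lambda=0$.

3) Use coordinates $(b,z)$ centered at $\bar x$, and suppose $\Delta=o(r^2)$ along a sequence in $\mathcal C$ tending to $\bar x$. Then $\|b\|=o(r^2)$, so $\|z\|/r\to1$. The minimizers satisfy $\lambda\partial_bh+\mu^T=o(r)$ and $\lambda\partial_zh=o(r)$. The first relation keeps $|\lambda|$ away from zero, so $\partial_zh=o(r)$. This contradicts nondegeneracy, which gives $\|\partial_zh\|\ge c\|z\|-O(\|b\|)$. ∎

The next lemma is the main tool. It shows that any effort needed at a state is almost matched at a nearby state where the relevant scale is at least a fixed fraction of $\Delta$.

**Lemma IV.3 (Amplification).** There are a neighborhood $\mathcal N$ of $\bar x$ and constants $C_0,\varepsilon_0>0$ with the following property. For all $x\in\mathcal D_-\cap\mathcal N$, $\rho\in(0,\Delta(x)]$, and $\varepsilon\in(0,\varepsilon_0]$, there exist $z\in\mathcal C$ and $\tau\ge\varepsilon\rho$ such that
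$$\|z-x\|\le C_0\varepsilon\sqrt\rho,\qquad \Delta(z)\le C_0\Delta(x), \tag{5}$$
$$a(z)\le-\big(\|u^*(x)\|-C_0\varepsilon\big)\tau,\qquad \|b(z)\|\le(1+C_0\varepsilon)\tau. \tag{6}$$

*Proof.* The first two steps are an anisotropic version of Graves's open mapping argument [13]. They produce a nearby zero of $b$ in $\mathcal C$. The third step extrapolates away from that zero.

We may use $h$ as the first coordinate. Indeed, if the new residual is at least $c_0\Delta$, applying the result to $(c_0\rho,\varepsilon/c_0)$ changes only the constants. So let $h(x)=x_1$.

Let $\nabla a$ and $Db$ be $K$-Lipschitz on a ball centered at $\bar x$, and let $\mathcal N$ be the concentric ball of half the radius. Put $\kappa=2\sqrt m$. Choose $\varepsilon_0$ so that $2\kappa\varepsilon_0\le1$ and $4K\kappa^2\varepsilon_0\le1$, and so that $2\kappa\varepsilon_0\sqrt\Delta$ is smaller than the radius of $\mathcal N$ on $\mathcal C\cap\mathcal N$. All points below then lie in the larger ball.

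Let $\beta=\|b(x)\|$, which is positive by (1). If $\beta\ge\varepsilon\rho$, take $z=x$ and $\tau=\beta$. From now on, $\beta<\varepsilon\rho\le\rho/2$.

*Step 1: a right inverse.* Let
$$Q=\{w:\|w\|\le\sqrt\rho,\ |w_1|\le x_1\}.$$
For a unit vector $\mu$, the minimax theorem [14, Cor. 37.3.2] gives
$$\max_{w\in Q}\mu^TDb(x)w=\inf_\lambda\Big(|\lambda|x_1+\sqrt\rho\,\|\lambda e_1^T+\mu^TDb(x)\|\Big).$$
If the norm on the right is at least $\sqrt\rho$, the bracket is at least $\rho$. Otherwise, it is at least
$$|\lambda|x_1+\|\lambda e_1^T+\mu^TDb(x)\|^2\ge\Delta(x)-\beta\ge\rho/2.$$
Hence the compact convex set $Db(x)Q$ contains the ball of radius $\rho/2$ about the origin.

Pick $w^i\in Q$ with $Db(x)w^i=(\rho/2)e_i$, and set $P=(2/\rho)[w^1\cdots w^m]$. Since $Q$ is convex and symmetric,
$$Db(x)P=I,\qquad Pv\in(\kappa\|v\|/\rho)\,Q\quad\text{for all }v\in\mathbb R^m. \tag{7}$$

*Step 2: a zero of $b$.* For $\|v\|\le2\beta$, Taylor's formula and (7) give
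$$\|b(x+Pv)-b(x)-v\|\le K\|Pv\|^2\le4K\kappa^2\beta^2/\rho\le\beta .$$
So $v\mapsto v-b(x+Pv)$ maps the closed ball of radius $2\beta$ into itself. By Brouwer's theorem, it has a fixed point $v$. The point $y=x+Pv$ satisfies $b(y)=0$. Since $Pv\in2\kappa\varepsilon Q\subseteq Q$, we have $y_1\ge0$. By (1), $a(y)\ge0$.

*Step 3: extrapolation.* Put $\tau=\varepsilon\rho$, $t=\tau/\beta>1$, and
$$z=y+t(x-y)=x-(t-1)Pv .$$
By (7), $tPv\in2\kappa\varepsilon Q$. Therefore $0\le z_1\le2x_1$ and $\|z-x\|\le2\kappa\varepsilon\sqrt\rho$. In particular, $z\in\mathcal C$.

For $\varphi\in\{a,b\}$, expand $\varphi(z)$ and $\varphi(x)$ about $y$. The linear terms cancel in the combination below, leaving
$$\|\varphi(z)-t\varphi(x)+(t-1)\varphi(y)\|\le K(t^2+t)\|Pv\|^2\le8K\kappa^2\varepsilon\tau .$$
Since $a(y)\ge0$, $b(y)=0$, and $ta(x)=-\|u^*(x)\|\tau$, this proves (6).

Finally, let $(\lambda,\mu)$ attain the minimum in $\Delta(x)$. Using the same pair at $z$ gives
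$$\Delta(z)\le\|b(z)\|+2|\lambda|x_1+2\|\lambda e_1^T+\mu^TDb(x)\|^2+2K^2\|z-x\|^2 .$$
Each term is at most a constant times $\Delta(x)$, because $\rho\le\Delta(x)$. This completes (5). ∎

## V. Exact (Un)Boundedness Conditions for the Min-Norm Safe Controller

For $N\ge2$, we relax the inequality defining $L$ in two ways. The first is the test
$$\text{for some }M\ge0,\qquad a\ge-M\big(\|b\|+r^N\big)\ \text{ on }\mathcal C\text{ near }\bar x. \tag{$B_N$}$$
The second is the number
$$L_N=\inf\big\{M\ge0:\ \text{for each }\eta>0,\ \ a+M\|b\|\ge-\eta r^N\text{ on }\mathcal C\text{ near }\bar x\big\}.$$
Clearly $L_N\le L_{N+1}\le L$, and $L<\infty$ implies $(B_N)$. Both relaxations make sense for triples $(h,a,b)$ that violate (1), as truncated Taylor series may do.

**Lemma V.1 (The Relaxations Use Finitely Many Derivatives).** Let $h,a,b$ be $C^N$ near $\bar x$. Replacing them by their Taylor polynomials of degree $N-1$ does not affect $(B_N)$. Replacing them by those of degree $N$ affects neither $L_N$ nor the property of having uniform order at most $N$.

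*Proof.* Let $\tilde h,\tilde a,\tilde b$ be the polynomials of degree $N$. If $\tilde h(x)\ge0$, then $h(x)\ge-o(r^N)$. Moving $x$ by $o(r^N)$ in the direction $\nabla h(\bar x)^T$ gives a point $x'\in\mathcal C$. We have $r(x')/r(x)\to1$ and
$$\tilde a(x)+M\|\tilde b(x)\|=a(x')+M\|b(x')\|+o(r^N).$$
The first derivatives of $(h,b)$ at $x'$ and of $(\tilde h,\tilde b)$ at $x$ differ by $o(r^{N-1})$. Since the minimizing $\lambda$ is bounded and $2N-2\ge N$, we also have $\Delta(x')\le2\tilde\Delta(x)+o(r^N)$.

The same argument applies with the two triples exchanged, which proves the second claim. For $(B_N)$, use degree $N-1$ and replace $o(r^N)$ by $O(r^N)$. ∎

By the Tarski–Seidenberg theorem [15], $(B_N)$ is therefore a finite Boolean combination of polynomial inequalities in the Taylor coefficients. So are the statements "$L_N\le M$" and "$\bar x$ has uniform order at most $N$." We make no claim about the cost of evaluating them.

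**Theorem V.2 (Exact Boundedness Conditions and Peak Effort).** Let $h$ be a CBF on $\mathcal C$, let $h,a,b$ be $C^2$, and let $\bar x\in\mathcal Z$.

1. The controller $u^*$ is bounded on $\mathcal C$ near $\bar x$ if and only if, for some $M\ge0$, we have $a\ge-M\Delta$ on $\mathcal C$ near $\bar x$.
2. Suppose $\bar x$ has order at most $N$. Then
$$L<\infty\iff(B_N),\qquad L=L_N,\qquad \|u^*(x)\|=O(r^{1-N}).$$
If the data are also $C^N$, their Taylor polynomials of degree $N-1$ decide boundedness. Those of degree $N$ determine $L$, and hence decide continuity at $\bar x$.
3. If $h,a,b$ are analytic near $\bar x$, then $L=L_N$ for all sufficiently large $N$, with no assumption on the order.

*Proof.* 1) Necessity follows from $\Delta\ge\|b\|$. Conversely, suppose $a\ge-M\Delta$ on $\mathcal C\cap\mathcal V$, where $\mathcal V$ is a neighborhood of $\bar x$. Apply Lemma IV.3 with $\rho=\Delta(x)$. Since $\Delta$ is locally bounded, we can fix $\varepsilon$ so that $z\in\mathcal V$ for all $x\in\mathcal D_-$ close to $\bar x$. Then
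$$(\|u^*(x)\|-C_0\varepsilon)\tau\le-a(z)\le MC_0\Delta(x)\le MC_0\tau/\varepsilon .$$
Dividing by $\tau$ gives a uniform bound.

2) Apply Lemma IV.3 with $\rho=c\,r(x)^N$. Since $N\ge2$, (5) gives $r(z)\le2r(x)$ whenever $r(x)\le1$ and $\varepsilon$ is small enough.

Suppose $a+M\|b\|\ge-\eta r^N$ on $\mathcal C$ near $\bar x$. Evaluating at $z$ and using (6), we get
$$-(\|u^*(x)\|-C_0\varepsilon)\tau+M(1+C_0\varepsilon)\tau\ \ge\ -\eta2^Nr(x)^N\ \ge\ -\frac{2^N\eta}{c\,\varepsilon}\,\tau .$$
Hence, for all sufficiently small $\varepsilon>0$,
$$L\le M+C_0(1+M)\varepsilon+\frac{2^N\eta}{c\,\varepsilon}. \tag{8}$$
If $(B_N)$ holds, (8) applies with $\eta=M$ and gives $L<\infty$. If $M>L_N$, it applies for every $\eta>0$. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $L\le M$. Thus $L=L_N$.

For the growth bound, fix $\varepsilon$. Since $a(\bar x)=0$, we have $-a(z)=O(r(x))$, while $\tau\ge c\varepsilon r(x)^N$. Now use (6). The statement on Taylor polynomials follows from Lemma V.1.

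3) This is a standard use of curve selection. We may assume $L>0$. The semianalytic set
$$E=\{(x,t): h(x)\ge0,\ a(x)<0,\ t\ge0,\ t^2a(x)^2=\|b(x)\|^2\}$$
is the graph of $1/\|u^*\|$ over $\mathcal D_-$. Its closure contains $(\bar x,1/L)$, where $1/\infty=0$.

The curve selection lemma [16] states that a point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small positive times. Let $(\gamma(s),t(s))$ be such an arc. Then $a(\gamma(s))=-\kappa s^{N_0}(1+o(1))$ for some $\kappa>0$ and some integer $N_0\geq1$, and $r(\gamma(s))=O(s)$. For each $M\in[0,L)$, there is $\eta>0$ such that
$$a+M\|b\|=(1-Mt(s))\,a<-\eta\,r^{N_0}$$
along the arc for small $s>0$. Hence $L_N\ge L$ for all $N\ge\max\{2,N_0\}$. ∎

At order two, the tests become explicit. Let $\ell_{u,\lambda}=a+u^Tb-\lambda h$. For $v\in\mathcal K$, define the polyhedron
$$U(v)=\big\{u\in\mathbb R^m:\ \exists\lambda\ge0\text{ with }\nabla\ell_{u,\lambda}(\bar x)=0,\ \ v^T\nabla^2\ell_{u,\lambda}(\bar x)v\ge0\big\}.$$
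By Farkas's lemma, $U(0)=\emptyset$ if and only if (3) holds.

**Corollary V.3 (Explicit Tests at Order Two).** Condition (3) always implies $L=\infty$. If $\bar x$ has order at most $2$, then:

1. $L=\infty$ if and only if (3) holds.
2. $L=\sup_{v\in\mathcal K}\operatorname{dist}(0,U(v))$.
3. Suppose also that $\bar x$ has uniform order at most $2$. A feedback $k$ that satisfies $a+b^Tk\ge0$ on $\mathcal C$ and is continuous at $\bar x$ exists if and only if $\bigcap_{v\in\mathcal K}U(v)\neq\emptyset$.

*Proof.* Let $S$ denote the supremum in 2). Derivatives are evaluated at $\bar x$, and $\varphi''$ stands for the second derivative of $\varphi$ applied to $(v,v)$.

We first show that $S\le L$, at any order. Let $M>L$ and $v\in\mathcal K$. If $\nabla h\,w+h''>0$, the curve $\bar x+tv+t^2w/2$ lies in $\mathcal C$ for small $t>0$. Expanding $a+M\|b\|\ge0$ along it, and using $\nabla a\,v\le0$ and $Db\,v=0$, gives
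$$\max_{\|u\|\le M}\big(\nabla a\,w+a''+u^T(Db\,w+b'')\big)\ge0 .$$
By continuity, this holds on the closed half-space $\{w:\nabla h\,w+h''\ge0\}$. By the minimax theorem, a single $u$ with $\|u\|\le M$ works on the whole half-space.

The resulting nonnegative affine function of $w$ has the form $\lambda(\nabla h\,w+h'')+\delta$ with $\lambda,\delta\ge0$. Comparing coefficients gives $u\in U(v)$. Hence $S\le L$. Taking $v=0$ proves the opening claim.

For any $u\in U(0)$ with multiplier $\lambda$, we have on $\mathcal C$
$$a+M\|b\|\ge\ell_{u,\lambda}+(M-\|u\|)\|b\|,\qquad \ell_{u,\lambda}=O(r^2). \tag{9}$$

1) If (3) fails, then $U(0)\ne\emptyset$, and (9) gives $(B_2)$. Apply Theorem V.2.

2) Since $L=L_2$, it suffices to show $L_2\le S$. Suppose $S<M<L_2$. Then there are $\eta>0$ and a sequence in $\mathcal C$ tending to $\bar x$ along which $a+M\|b\|<-\eta r^2$. We may assume $(x-\bar x)/r\to v$.

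Applying (9) with some $u\in U(0)$ of norm less than $M$ gives $\|b\|=O(r^2)$ along the sequence. Together with $h\ge0$ and $a<0$, this shows that $v\in\mathcal K$. Now choose $u\in U(v)$ of norm less than $M$. By (9),
$$a+M\|b\|\ge\tfrac12r^2v^T\nabla^2\ell_{u,\lambda}v+o(r^2)\ge o(r^2),$$
a contradiction.

3) Such a feedback with $k(\bar x)=u$ exists exactly when the minimum-norm controller for the drift $f+Gu$ has zero peak effort. This change of drift preserves (1), $\Delta$, and $\mathcal K$, and it translates each $U(v)$ by $-u$. By 2), the new peak effort is $\sup_{v\in\mathcal K}\operatorname{dist}(u,U(v))$. It vanishes exactly when $u$ lies in all the closed sets $U(v)$. ∎

When $\mathcal K=\{0\}$, Lemma IV.2 and Corollary V.3 upgrade the directional statement of [1] to boundedness in a neighborhood, with $L=\operatorname{dist}(0,U(0))$. Compactness gives a global statement.

**Corollary V.4 (Boundedness on $\mathcal C$).** Let $\mathcal C$ be compact, and suppose $a$ and $b$ have no common zero in its interior. Then $u^*$ is bounded on $\mathcal C$ if and only if the condition in Theorem V.2(1) holds at every point of $\mathcal Z$. In particular, $u^*$ is bounded if $Db\,G$ is invertible on $\mathcal Z$.

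*Proof.* The controller is continuous off $\mathcal Z$, so the first claim follows by a finite covering. For the second, Lemma IV.2(2) bounds $\Delta$ away from zero near each point of $\mathcal Z$. ∎

We now return to the examples. In Example III.2, $Db\,G=-2I$, so $u^*$ is bounded. Moreover, $U(v)=\{-\bar\xi\}$ for all $v\in\mathcal K$, so $L=1$. In Example III.3, $\|b\|\ge cr^4$ near $0$, so the order is at most $4$. The test $(B_4)$ fails on the parabola and detects the blow-up that every ray misses.

**Example V.5 (Bounded, with No Continuous Alternative).** Let $h=x_1$, $a=-x_2^2-x_3^2$, and $b=(x_1,\ x_2^2-x_3^2,\ 2x_2x_3)$. The origin has uniform order at most $2$, and $\mathcal K=\{v_1=0\}$. For $v=(0,\cos\phi,\sin\phi)$,
$$U(v)=\{u: u_1\ge0,\ u_2\cos2\phi+u_3\sin2\phi\ge1\}.$$
Thus $L=1$. These sets have no common point, so no feedback satisfying the CBF inequality is continuous at the origin. •

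**Remark V.6 (Sharpness of Theorem V.2).**

*(a) The degrees and the growth rate are optimal.* Let $h=1-x_1^2-x_2^2$, $\alpha(s)=s$, and $\bar x=(1,0)$. Take
$$f=(\kappa x_2^j,0),\qquad G=(0,x_2^{N-1}),\qquad \kappa>0,\ j\ge1.$$
Then $a=h-2\kappa x_1x_2^j$ and $b=-2x_2^N$, so (1) holds. On $\mathcal D_-$ we have $h<2\kappa|x_2|$, which gives $r=O(|x_2|)$ near $\bar x$. So the order is at most $N$.

By (2), $\|u^*\|\le\kappa|x_2|^{j-N}$, with asymptotic equality on $\partial\mathcal C\cap\{x_2>0\}$. Hence $L=\infty$ for $j<N$, and $L=\kappa$ for $j=N$. The cases $j=N-1$ and $j=N$ agree up to degree $N-2$. For $j=N$, all values of $\kappa$ agree up to degree $N-1$. The case $j=1$ attains the rate $r^{1-N}$.

*(b) No derivative test covers all smooth data.* Keep $h$, $\alpha$, and $\bar x$. Let $\varphi(s)=e^{-1/s^2}$ with $\varphi(0)=0$, and take $f=(\varphi(x_2),0)$ and $G=(0,\varphi(x_2)^2)$. Then (1) holds, and $\|u^*\|=x_1/(|x_2|\varphi(x_2))\to\infty$ along the boundary. Yet all derivatives at $\bar x$ agree with those of the system $f=0$, $G=0$, for which $u^*=0$.

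*(c) The square in $\Delta$ cannot be lowered.* Given $\theta\in(0,2)$, choose $j$ with $(j+1)\theta\le2j$. Let $h=x_1$, $a=x_1+x_2^2-2x_2x_3^j$, and $b=x_2x_3^{j+1}$, which satisfy (1). On $\mathcal C$ near $0$, we have $-a\le x_3^{2j}\le|\partial_2b|^\theta$. So the criterion in Theorem V.2(1) would hold with exponent $\theta$ in place of $2$. However, $\|u^*(0,s^j,s)\|=1/s$ for $s>0$. •

## VI. The Order in Generic Families

We finally show that the order is generically finite, with a bound that does not depend on $n$, $m$, or the drift.

**Theorem VI.1 (Generic Bound on the Order).** Let $h_\theta(x)$ and $G_\theta(x)$ be $C^\infty$ in $(\theta,x)$, where $\theta$ ranges over an open subset of $\mathbb R^p$, $p\ge0$. Assume $\nabla h_\theta\ne0$ wherever $h_\theta=0$. Let $\Omega$ be the space of $n\times m$ matrices of polynomials in $x$ of degree at most $p+1$.

For Lebesgue-almost every $\omega\in\Omega$, the input matrix $G_\theta+\omega$ has the following property at every $(\theta,\bar x)$ with $h_\theta(\bar x)=0$ and $b(\bar x)=0$.

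1. If $p=0$, the independence condition of Lemma IV.2(2) holds.
2. If $p\ge1$, then $\bar x$ has uniform order at most $2p$.

*Proof.* The set $\mathcal M=\{(\theta,\bar x):h_\theta(\bar x)=0\}$ is a manifold of dimension $n+p-1$. At each of its points, some $\partial_ih_\theta$ is nonzero. Varying the $i$th row of $\omega$ therefore assigns to $b=(G_\theta+\omega)^T\nabla h_\theta^T$ any Taylor polynomial of degree $p+1$ at $\bar x$.

1) The map $(\bar x,\omega)\mapsto b(\bar x)$ is a submersion on $\mathcal M\times\Omega$. By parametric transversality, zero is a regular value of $b|_{\partial\mathcal C}$ for almost every $\omega$. This is the required independence.

2) Cover $\mathcal M$ by countably many charts in which the state coordinates are $(y,z)$ with $y=h_\theta(x)$. Translate $z$ so that $\bar x=0$, and write $b_0(z)=b(0,z)$. Consider the two maps that send $(\theta,\bar x,\omega)$ to the Taylor polynomial of $b$ of degree $p$ and to that of $b_0$ of degree $p+1$. Both are submersions. If $n=1$, omit $b_0$.

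By Lemma A.1, the polynomials that vanish at $0$ and violate the respective inequality
$$\|b\|+r\,\sigma(Db)\ge cr^p,\qquad \|b_0(z)\|+\|z\|\,\sigma(Db_0(z))\ge c\|z\|^{p+1} \tag{10}$$
form semialgebraic sets of codimension at least $n+p>\dim\mathcal M$. Each is a finite union of smooth manifolds. Their preimages thus have dimension less than $\dim\Omega$ and project to null subsets of $\Omega$. For every other $\omega$, (10) holds near every $\bar x$ under consideration, for some $c>0$.

Suppose now that $\Delta=o(r^{2p})$ along a sequence in $\mathcal C$ tending to $\bar x$. With minimizers $(\lambda,\mu)$,
$$\|b\|=o(r^{2p}),\qquad|\lambda|y=o(r^{2p}),\qquad\|\lambda e_1^T+\mu^TDb\|=o(r^p).$$
The first inequality in (10) gives $\|\mu^TDb\|\ge c'r^{p-1}$, and hence $|\lambda|\ge c''r^{p-1}$. Therefore $y=o(r^{p+1})$, which is already impossible if $n=1$. Otherwise, $\|z\|/r\to1$ and
$$\|b_0(z)\|\le\|b\|+O(y)=o(r^{p+1}),\qquad \sigma(Db_0(z))\le\|\mu^TD_zb\|+O(y)=o(r^p).$$
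This contradicts the second inequality in (10). ∎

Fix such an $\omega$, and take any smooth $f$ and $\alpha$ for which $h_\theta$ is a CBF. At every point of $\mathcal Z$, Theorem V.2 and Corollary V.3 then give the following.

- For $p=0$, the controller is locally bounded.
- For $p=1$, it is unbounded exactly when the linear condition (3) holds.
- For $p\ge1$, derivatives of $(h,a,b)$ up to order $2p-1$ decide boundedness, and those up to order $2p$ give the peak effort.

The theorem does not assert that the perturbation preserves the CBF property for a drift fixed in advance.

## VII. Conclusions

For $C^2$ constraint data, boundedness of the minimum-norm safe controller near a singular boundary state is equivalent to a bound in terms of the residual $\Delta$. At states of order at most $N$ with $C^N$ data, boundedness and the exact peak effort are determined by Taylor polynomials of optimal degrees $N-1$ and $N$. In generic smooth $p$-parameter families of input matrices, one can take $N=\max\{2,2p\}$. Without finite order, smooth data admit no general derivative test. Open questions include the best generic bound for $p\ge2$, efficient evaluation of $(B_N)$ for $N\ge3$, and extensions to several simultaneous CBF constraints.

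## Appendix

This appendix proves the codimension estimate used in Theorem VI.1. It is a quantitative form of the principle in [11], [12].

A smooth map $F:(\mathbb R^d,0)\to(\mathbb R^m,0)$ satisfies *Kuo's inequality of order $k$* [10] if, for some $c>0$,
$$\|F(x)\|+\|x\|\,\sigma(DF(x))\ge c\|x\|^k\quad\text{near }0 .$$
Since $\sigma$ is $1$-Lipschitz, this property depends only on the Taylor polynomial of degree $k$. It implies the inequality of order $k+1$.

We use the following theorem from [17]. If $\Psi:\mathbb R^d\to\mathbb R^m$ is $C^1$ and semialgebraic, its asymptotic critical values form a null set. These are the limits of $\Psi(y_i)$ along sequences with $\|y_i\|\to\infty$ and $\|y_i\|\sigma(D\Psi(y_i))\to0$. For $m>d$ this is immediate, since the closure of the image has dimension at most $d$.

**Lemma A.1 (Codimension of Degenerate Polynomials).** Let $d,k\ge1$. Among polynomial maps $\mathbb R^d\to\mathbb R^m$ of degree at most $k$, let $W_k$ consist of those that vanish at $0$ and violate Kuo's inequality of order $k$. Then $W_k$ is semialgebraic of codimension at least $d+k$.

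*Proof.* Semialgebraicity follows from the Tarski–Seidenberg theorem. We argue by induction on $k$.

An injective or surjective linear map satisfies the inequality of order $1$. The remaining matrices have codimension $|d-m|+1$, and vanishing at $0$ imposes $m$ further conditions. So $W_1$ has codimension at least $m+|d-m|+1\ge d+1$.

Let $k\ge2$. Truncation to degree $k-1$ maps $W_k$ into $W_{k-1}$. Fix $P\in W_{k-1}$. It suffices to show that $F=P+H\notin W_k$ for almost every homogeneous $H$ of degree $k$. Indeed, every fiber of the truncation on $W_k$ then has positive codimension, so $\operatorname{codim}W_k\ge\operatorname{codim}W_{k-1}+1$.

If $F\in W_k$, there is a sequence of nonzero points tending to $0$ along which
$$\|F(x)\|+\|x\|\sigma(DF(x))=o(\|x\|^k). \tag{11}$$
A subsequence lies in one of the $2d$ cones $\{\pm x_j\ge\|x\|/\sqrt d\}$. By symmetry, it is enough to treat $\Gamma=\{x_1\ge\|x\|/\sqrt d\}$.

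Write $H=H_0+x_1^k\xi$, where $\xi\in\mathbb R^m$ and $H_0$ has no $x_1^k$ term. Fix $H_0$, and set $\Phi=-(P+H_0)/x_1^k$. This map does not depend on $\xi$, and
$$\Phi=\xi-\frac{F}{x_1^k},\qquad D\Phi=-\frac{DF}{x_1^k}+\frac{k\,Fe_1^T}{x_1^{k+1}} .$$
Along a sequence in $\Gamma$ satisfying (11), we therefore have $\Phi(x)\to\xi$ and $\|x\|\sigma(D\Phi(x))\to0$.

Let $\chi$ be a $C^1$ semialgebraic function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$\Psi(y)=\chi(y_1)\,\Phi\big(y/\|y\|^2\big),$$
extended by zero where $y_1\le1$. This map is $C^1$ and semialgebraic. The inversion $y=x/\|x\|^2$ preserves $\Gamma\setminus\{0\}$ and is conformal. Along the inverted sequence, $y_1\to\infty$, and eventually
$$\Psi(y)=\Phi(x),\qquad\|y\|\,\sigma(D\Psi(y))=\|x\|\,\sigma(D\Phi(x)).$$
Thus $\xi$ is an asymptotic critical value of $\Psi$. By [17], these values form a null set for each $H_0$. Fubini's theorem completes the proof. ∎
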